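# Mapping the Joint Screening Boundary for Confounders of a Matrix-Valued Exposure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imaging genetic studies relate a clinical score to a 2D image while adjusting for millions of covariates. Yu, Wang, Kong and Zhu proposed screening these covariates with the outcome and exposure models jointly, and gave sufficient conditions for sure screening. We determine, up to constant factors, which covariates can be retained. The answer is a boundary in three quantities: the covariate's effect on the outcome, its effect on the image, and the effect of the image on the outcome. We find the boundary when the two model errors may be correlated, and again when they are independent and the image error covariance is known. Both results hold for every image size and rank, even when the image coefficient cannot be estimated consistently. A polynomial-time procedure attains both boundaries without selecting irrelevant covariates. It also gives a sharper error bound for second-step estimation.

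## 1 Introduction

A genetic variant may affect a clinical score directly, through the shape of a brain region, or in both ways. An analysis of the image should adjust for confounders, which affect both image and score, and for precision variables, which affect only the score. With millions of variants, these must first be found by screening (Fan and Lv, 2008).

Yu et al. (2022) observed that the direct and indirect effects of a confounder can cancel. They therefore combined marginal screening on the outcome with the operator-norm screening of Kong et al. (2020) on the image. With $s$ covariates and $p\times q$ images, their Theorems 1 and 2 require marginal outcome signals of size $n^{-\kappa}\gg\sqrt{\log s/n}$ and marginal image signals of size $\sqrt{pq}\,n^{-\kappa}$. Their Theorem 4 bounds the error of a penalized second step.

Later work treats functional exposures (Li et al., 2022, 2026) and tensor responses (Zhao et al., 2026). Necessary and sufficient conditions are known for selecting groups of Gaussian means (Butucea et al., 2021), which corresponds to the exposure model alone. For the outcome model alone, the debiasing theory of Cai et al. (2016) leaves a remainder of order $r(p+q)/n$ when the image coefficient has rank $r$. To our knowledge, the literature does not say which combinations of outcome and image effects can be screened.

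This paper answers that question with matching upper and lower bounds. The boundary has three features.

1. It is not monotone. A growing image effect first makes a confounder harder to retain, and then reveals it.
2. In the worst case, a low-rank assumption lowers the required outcome signal by at most a factor $\sqrt{\log s}$.
3. Independence of the two model errors can lower the required signal by a power of $n$.

Several tools are borrowed. Selecting from two models goes back to Belloni et al. (2014). Our weights are those of Javanmard and Montanari (2014), used in a greedy search like that of Schnass and Vandergheynst (2008). The $(pq)^{1/4}$ scale for rectangular matrices appears in Cai and Zhang (2018) and Thépaut and Verzelen (2021). Hiding a coefficient by cancellation follows Cai and Guo (2017), and second-moment control of overlaps is familiar from spiked models (Banks et al., 2018).

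Section 2 describes the problem, Section 3 the method and Section 4 the results. Section 5 is a discussion. Assumptions, lemmas and proofs are in Sections 6–8.

## 2 Problem description

We use the models of Yu et al. (2022):
$$
Y_i=\sum_{l=1}^sX_{il}\beta_l+\langle Z_i,B\rangle+\epsilon_i,\qquad Z_i=\sum_{l=1}^sX_{il}C_l+E_i. \tag{1}
$$
The matrices are $p\times q$, with $p\ge\max(q,2)$, and $s\ge3$. There are $3n$ subjects, split into three folds of size $n$, and the covariates are treated as fixed. We assume $\operatorname{rank}(B)\le r$ and $\|B\|_F\le R$, where $1\le r\le q$. The choice $r=q$ imposes no rank condition. The covariance of $\operatorname{vec}(E_i)$ is $\Sigma_e$.

Put $\mathcal M_1=\{l:\beta_l\ne0\}$, $\mathcal M_2=\{l:C_l\ne0\}$, $\mathcal M=\mathcal M_1\cup\mathcal M_2$ and $k=\max(1,|\mathcal M|)$. The goal is a small set containing $\mathcal M_1$. Write $a_l=\|C_l\|_F$ and $L=\log s$, and define
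$$
\lambda^2=\frac Ln,\qquad \mu^2=\frac{\sqrt{(pq+L)L}}n,\qquad \nu^2=\frac{\sqrt{(rp+L)L}}n,
$$
$$
\tau^2=\frac{\sqrt{(rp+L)(rq+L)}}n,\qquad \tau_0^2=\frac{rp+L}n .
$$
Then $\lambda\le\nu\le\tau\wedge\mu$ and $\tau\le\tau_0$. The two boundaries are
$$
\psi_1(a)=\lambda+R(a\wedge\tau),\qquad
\psi_2(a)=\lambda+\min\{R(a\wedge\tau),\ \tau(a\wedge\tau)+\nu^2,\ \mu^2\}. \tag{2}
$$

The assumptions involve one constant $K\ge2$. The letter $D$ denotes constants depending only on $K$, and $x\lesssim y$ means $x\le Dy$. The tuning constant $A$ is fixed and sufficiently large in terms of $K$.

## 3 Methodology

### 3.1 Basic set-up

Let $\Pi_j$ be the set of orthogonal projectors on $\mathbb R^q$ of rank $j\wedge q$. Define
$$
\|F\|_{(j)}=\max_{P\in\Pi_j}\|FP\|_F,\qquad [F,G]_j=\max_{P\in\Pi_j}|\langle FP,GP\rangle| .
$$
Both are computed from eigenvalues, and $\|F\|_{(q)}=\|F\|_F$. The bracket is a seminorm in each argument and is at most $\|F\|_{(j)}\|G\|_{(j)}$. If $\operatorname{rank}(G)\le j$, then $|\langle F,G\rangle|\le\|F\|_{(j)}\|G\|_F$. We set $m=r+\lceil L/p\rceil$.

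On a fold with design $X=(x_1,\dots,x_s)$, let $w_l$ minimize $\|w\|_2$ subject to
$$
|w^Tx_j-1\{j=l\}|\le K\lambda\quad\text{for all }j .
$$
For $l\notin S$, let $u=w_l-\sum_{j\in S}g_jw_j$, with $g$ chosen so that $u^Tx_j=0$ for all $j\in S$. For scalar or matrix responses $V_i$, put $\widehat V_{l,S}=\sum_iu_iV_i$.

*Forward selection* with scores $T_{l,S}$ and threshold $\gamma$ starts from $S=\emptyset$. It adds the index with the largest score for as long as that score exceeds $\gamma^2$. It also stops if $g$ is not uniquely defined.

### 3.2 Naive screening methods

Marginal screening can lose even a strong precision variable. Theorem 1 of Yu et al. (2022) uses thresholds $\alpha D_1n^{-\kappa}$ and $\alpha D_1\sqrt{pq}\,n^{-\kappa}$, with $0<\alpha<1$.

Take $D_1=1$, $p=q=\lfloor n^\kappa\rfloor$ and independent standard normal errors. Let the covariates be standard normal and independent, except that $\operatorname{corr}(X_{i1},X_{i2})=\alpha/2$. Let $\beta_1=1$, let $C_2$ have a single nonzero entry equal to one, and let $B=-2C_2/\alpha$. All other coefficients are zero.

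Their Assumptions (A0)–(A5) hold. However, $\operatorname{cov}(X_{i1},Y_i)=0$, and the image statistic of the first covariate tends to $\alpha/2$. That covariate is dropped with probability tending to one, so their theorem needs a further condition when covariates are correlated. We therefore work with the coefficients themselves.

### 3.3 Joint screening

**Exposure screening.** Run forward selection with scores $[\widehat Z^{(1)}_{l,S},\widehat Z^{(2)}_{l,S}]_j$, where superscripts denote folds. Do this once with $j=m$ and threshold $A\tau$, and once with $j=q$ and threshold $A\mu$. If $\Sigma_e$ is known, repeat both runs with $\Sigma_e^{-1}Z_i$ in place of $Z_i$, where $\Sigma_e^{-1}$ acts on the vectorized image. Let $\widehat{\mathcal M}_2$ be the union of the outputs.

**Pilots.** With $\lambda_1=A\lambda$ and $\lambda_2=A\sqrt{p/n}$, consider the following program on one fold:
$$
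\min_{\beta',B'}\ \frac1{2n}\sum_i\Big(Y_i-\sum_lX_{il}\beta'_l-\langle Z_i,B'\rangle\Big)^2+\lambda_1\sum_{l\notin S}|\beta'_l|+\lambda_2\|B'\|_* . \tag{3}
$$
We use up to four pilot estimates of $B$.

* The first is $\widetilde B_0=0$.
* Suppose $\Sigma_e$ is known. On folds 1 and 2, solve (3) with $S=\widehat{\mathcal M}_2$ and $B'$ fixed at zero. From the residuals $\hat e_i$ of each fold, form $\bar B=\Sigma_e^{-1}n^{-1}\sum_i\hat e_iZ_i$. Let $\widehat P$ maximize $\langle\bar B^{(1)}P,\bar B^{(2)}P\rangle$ over $\Pi_m$. Put $\widetilde B_1=\bar B^{(1)}\widehat P$ and $\widetilde B_2=\bar B^{(1)}$.
* Solve (3) on fold 1 with $S=\widehat{\mathcal M}_2$. Let $\widetilde B_3$ be a best rank-$r$ approximation of the resulting matrix.

**Outcome screening.** For each pilot $\widetilde B$, put $V_i=Y_i-\langle Z_i,\widetilde B\rangle$ on fold 3. Run forward selection with scores $\widehat V_{l,S}^{\,2}$ and threshold $A\lambda(1+\|\widetilde B\|_F)$.

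The joint screening set $\widehat{\mathcal M}$ is the union of these outputs and $\widehat{\mathcal M}_2$. The procedure uses neither $k$ nor $R$.

### 3.4 Second-step estimation

Let $(\widehat\beta,\widehat B)$ solve (3) on fold 1 with $S=\widehat{\mathcal M}$. The screened covariates are left unpenalized, and the others stay in the model with a Lasso penalty.

## 4 Theoretical properties

The assumptions are stated in Section 6. Only (B4) requires $\epsilon_i$ and $E_i$ to be independent.

### 4.1 Sure screening property

**Theorem 1.** *Under (B1)–(B3), the following hold with probability at least $1-D/s$. We have $\widehat{\mathcal M}\subset\mathcal M$, and every $l\notin\widehat{\mathcal M}$ satisfies $a_l\lesssim\mu$ and*

*(i) $|\beta_l|\lesssim\psi_1(a_l)$;*

*(ii) $|\beta_l|\lesssim\psi_2(a_l)$, if (B4) holds and $\Sigma_e$ is known;*

*(iii) $|\beta_l|\lesssim\lambda+(R\wedge\tau_0)(a_l\wedge\tau)$, if (B4) holds, outside a further event of probability $De^{-p}$.*

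Each covariate is judged by its own coefficients, and the other active covariates may be arbitrarily weak. The set has at most $k$ elements.

An image effect of order $\mu=(1+pq/L)^{1/4}\lambda$ always suffices. For uncorrelated covariates, Yu et al. require more than $\sqrt{pq}\,\lambda$, in the smaller operator norm. The next theorem shows that no rule improves on (i) or (ii).

**Theorem 2.** *There is $c=c(K)>0$ with the following property. Let $\Sigma_e=I$ and $0<R\le K$, and take any design with $\|x_l\|_2\le K\sqrt n$ on each fold. Let $0\le a\le c\mu$ and $t>0$. Let $\widetilde{\mathcal M}$ be any rule, possibly randomized, with $|\widetilde{\mathcal M}|\le\sqrt s$.*

*(i) If $t\le c\psi_1(a)$, there are an index $l$, jointly Gaussian errors satisfying (B2), and coefficients with*
$$
\mathcal M=\{l\},\quad \beta_l=t,\quad a_l=a,\quad \operatorname{rank}(B)\le r,\quad \|B\|_F\le R,
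$$
*under which $P(l\in\widetilde{\mathcal M})\le4s^{-1/16}$.*

*(ii) If $t\le c\psi_2(a)$, the same holds with $\epsilon_i\sim N(0,1)$ independent of $E_i$.*

Up to constants, the region where screening can fail is therefore $\{a\le\mu,\ t\le\psi_j(a)\}$. Here $j=1$ for possibly correlated errors, and $j=2$ for independent errors with known $\Sigma_e$. When $p\lesssim q$ and $r^2\lesssim L$, we have $\tau_0\lesssim\tau\lesssim\mu$, so Theorem 1(iii) attains $\psi_2$ without knowledge of $\Sigma_e$.

**Corollary 1.** *Assume (B1)–(B3), let $s\to\infty$ with $k\le\sqrt s$, and put $\bar\tau=\tau\wedge\mu$. Consider rules of size at most $\sqrt s$, and impose no condition on the sizes of the $C_l$. The smallest value of $\min_{l\in\mathcal M_1}|\beta_l|$ that permits uniform sure screening has order*

* *$\lambda+R\bar\tau$ for possibly correlated errors;*
* *$\lambda+(R\wedge\bar\tau)\bar\tau$ under (B4) with known $\Sigma_e$.*

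Since $\mu^2/\sqrt L\le\bar\tau^2\le\mu^2$, the rank changes these levels by at most a factor $\sqrt L$.

For example, let $p=q=n^{3/4}$, $L=n^{1/10}$, $R=1$ and $r=q$. Then $B$ has $n^{3/2}$ free parameters. A precision variable needs an outcome effect of order $n^{-9/20}$. The hardest confounder needs $n^{-1/5}$ with independent errors and $n^{-1/10}$ with correlated errors.

### 4.2 Theory for two-step estimator

Let $\mathcal C$ be the linear map $\Delta\mapsto(\langle C_l,\Delta\rangle)_{l\le s}$.

**Theorem 3.** *Assume (B1)–(B4) and $rp\le c_0n$, and put $k_0=|\mathcal M_1\setminus\widehat{\mathcal M}|$. With probability at least $1-D/s-De^{-p}$,*
$$
\|\widehat B-B\|_F^2+\frac{\|\widehat\beta-\beta\|_2^2}{1+\|\mathcal C\|_{op}^2}\ \lesssim\ \frac{k+r(p+q)+k_0\log s}{n}.
$$

Theorem 4 of Yu et al. (2022) conditions on successful screening. Writing $d_n$ for their polynomial bound on the screening size and $s_2=|\mathcal M_2|$, their error bound has order at least
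$$
\{d_n\log n+r(s_2^2\log s_2+p+q)\}/n .
$$
After successful screening, our bound for $B$ is $\{k+r(p+q)\}/n$, however large the $C_l$ are. The same rate holds for $\beta$ when $\|\mathcal C\|_{op}$ is bounded. Each missed covariate adds a term of order $\log s/n$.

## 5 Discussion

The boundaries (2) contain no spare logarithmic factors, but we have not found their constants. For independent errors and unknown $\Sigma_e$, our bounds need not match when the image is very elongated or $r^2\gg\log s$.

Our assumptions and those of Yu et al. are not nested. We drop their marginal signal conditions, their upper bounds on $\beta_l$ and $C_l$, and their bound on the largest eigenvalue of the covariate covariance. In exchange, our screening theorem uses Gaussian image errors and a restricted eigenvalue condition, versions of which they use only for estimation.

Our procedure solves quadratic programs for every covariate, so it costs more than marginal screening. We have not studied it numerically.

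## 6 Assumptions for main theorems

**(B1)** On each fold, $\max_l\|x_l\|_2\le K\sqrt n$, and
$$
\|v\|_2\le K\big(\|Xv\|_2/\sqrt n+\lambda\|v\|_1\big)\quad\text{for all }v\in\mathbb R^s .
$$

**(B2)** The pairs $(\epsilon_i,E_i)$ are i.i.d. We have $\operatorname{vec}(E_i)\sim N(0,\Sigma_e)$ with $K^{-1}I\preceq\Sigma_e\preceq KI$, and $\mathbb Ee^{z\epsilon_i}\le e^{K^2z^2/2}$ for all real $z$.

**(B3)** $R\le K$ and $k^2L\le c_0n$, where $c_0$ is sufficiently small in terms of $K$ and $A$.

**(B4)** $\epsilon_i$ is independent of $E_i$.

Assumption (B1) holds with high probability for Gaussian covariates with bounded variances and smallest covariance eigenvalue bounded below (Raskutti et al., 2010). The sparsity condition in (B3) is weaker than $k^2L\lesssim n^{1-2\kappa}$, which the tail bounds in the proof of Theorem 2 of Yu et al. need.

## 7 Auxiliary lemmas

**Lemma 1.** *Let $N,N'$ be independent centered Gaussian $p\times q$ matrices with vectorized covariances at most $(D/n)I$. Fix a $p\times q$ matrix $F$ and a $p\times r$ matrix $U$ with orthonormal columns. For $(j,\gamma)=(m,\tau)$ or $(q,\mu)$, with probability at least $1-Ds^{-3}$,*
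$$
[N,N']_j\lesssim\gamma^2,\quad [F,N]_j\lesssim\gamma\|F\|_{(j)},\quad \|N\|_{(j)}\lesssim\sqrt{(jp+L)/n},\quad \|U^TN\|_F\lesssim\tau .
$$

*Proof.* Let $g,g'\in\mathbb R^d$ be independent centered Gaussian vectors with covariances at most $I$. Then $\mathbb Ee^{z\langle g,g'\rangle}\le(1-z^2)^{-d/2}$ for $|z|<1$. Hence $|\langle g,g'\rangle|\lesssim\sqrt{dx}+x$ with probability at least $1-2e^{-x}$. With $x=3L$, this and the Gaussian tail bound give the first two claims for $(q,\mu)$.

For $(m,\tau)$, bound $[F,G]_m$ by the maximum of $\langle FV,GV'\rangle$ over $V,V'$ in the operator-norm unit ball of $\mathbb R^{q\times m}$. By bilinearity, this is at most twice the maximum over a $1/4$-net of size $9^{mq}$. Apply the same tail bounds with $d=mp$ and $x=D(mq+L)$. The first two claims follow from $\|FV\|_F\le\|F\|_{(m)}$ and
$$
rp+L\le mp\le2(rp+L),\qquad mq+L\le2(rq+L)\le2n\tau^2 .
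$$

The last two quantities are 1-Lipschitz in $N$, with means at most $D\sqrt{jp/n}$ and $D\sqrt{rq/n}$. Gaussian concentration completes the proof. ∎

**Lemma 2.** *Assume (B1) and (B3). Then $\|w_l\|_2\le K/\sqrt n$. Suppose that $V_i=\sum_lX_{il}\Theta_l+e_i$ on two folds, possibly equal, with at most $k$ nonzero $\Theta_l$. Put $N_l=\sum_iw_{li}e_i$ on each fold. Suppose that, for all $l,l'$ and both folds,*
$$
[\Theta_l,N_{l'}]_j\le\|\Theta_l\|_{(j)}\,\gamma/17,\qquad [N^{(1)}_l,N^{(2)}_{l'}]_j\le(\gamma/17)^2 .
$$
*Then forward selection with scores $[\widehat V^{(1)}_{l,S},\widehat V^{(2)}_{l,S}]_j$ and threshold $\gamma$ selects only indices with $\Theta_l\ne0$. Every unselected index has $\|\Theta_l\|_{(j)}\le2\gamma$. The same holds for scalars, with $[x,y]=|xy|$.*

*Proof.* The right side of (B1) is the support function of the compact convex set
$$
\{X^Tw+z:\ \|w\|_2\le K/\sqrt n,\ \|z\|_\infty\le K\lambda\}.
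$$
This set therefore contains every unit vector, which proves the first claim.

Let $S$ be contained in the support of $\Theta$, and put $\rho=\max_{l\notin S}\|\Theta_l\|_{(j)}$. By (B3), $kK\lambda\le1/80$. The equations for $g$ are then strictly diagonally dominant, and they give $\|g\|_1\le kK\lambda(1+\|g\|_1)$. Thus $\|g\|_1\le1$, and $|u^Tx_{l'}-1\{l'=l\}|\le2K\lambda$ for $l'\notin S$.

It follows that $\widehat V_{l,S}-\Theta_l$ is a sum of two linear combinations. One involves the $\Theta_{l'}$ with $l'\notin S$ and has total absolute weight at most $1/40$. The other involves the $N_{l'}$ and has total absolute weight at most 2. Expanding the bracket gives
$$
\big|T_{l,S}-\|\Theta_l\|_{(j)}^2\big|\le\frac{\rho^2}{16}+4.1\,\rho\frac{\gamma}{17}+4\Big(\frac{\gamma}{17}\Big)^2\le\frac{\rho^2}8+\frac{\gamma^2}4 .
$$

If some score exceeds $\gamma^2$, then $\rho^2>2\gamma^2/3$. The largest score is at least $7\rho^2/8-\gamma^2/4$, which then exceeds the bound $\rho^2/8+\gamma^2/4$ for an index with $\Theta_l=0$. By induction, $S$ stays inside the support. At termination $7\rho^2/8\le5\gamma^2/4$, so $\rho\le2\gamma$. ∎

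Lemmas 1 and 2, with a union bound over pairs of indices, apply to exposure screening. With probability at least $1-D/s$,
$$
\widehat{\mathcal M}_2\subset\mathcal M_2,\qquad \|C_l\|_{(m)}\lesssim\tau\ \text{ and }\ \|C_l\|_F\lesssim\mu\quad\text{for }l\notin\widehat{\mathcal M}_2. \tag{4}
$$
If $\Sigma_e$ is known, the same bounds hold for $\Sigma_e^{-1}C_l$.

**Lemma 3.** *Assume (B1)–(B4), with $\Sigma_e$ known. With probability at least $1-D/s$, for all $l$,*
$$
|\langle C_l,B-\widetilde B_1\rangle|\lesssim\tau\|C_l\|_{(m)},\qquad \lambda\|\widetilde B_1\|_F\lesssim\lambda+\nu^2,
$$
$$
|\langle C_l,B-\widetilde B_2\rangle|\lesssim\mu\|C_l\|_F,\qquad \lambda\|\widetilde B_2\|_F\lesssim\lambda+\mu^2 .
$$

*Proof.* Work on the event (4). On either fold, $Y=X\Gamma+e$, where $\Gamma=\beta+\mathcal CB$ is supported in $\mathcal M$ and $e_i=\langle E_i,B\rangle+\epsilon_i$. With the stated probability, $\|X^Te\|_\infty\le n\lambda_1/2$. Comparing objective values shows that the Lasso error $h=\widehat\Gamma-\Gamma$ satisfies
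$$
\|Xh\|_2^2/n+\lambda_1\|h\|_1\le4\lambda_1\|h_{\mathcal M}\|_1\le4\lambda_1\sqrt k\,\|h\|_2 .
$$
Then (B1) and (B3) give $\|h\|_2\le2K\|Xh\|_2/\sqrt n$, and so $\|h\|_1\le64K^2k\lambda_1\le1$. The optimality conditions give $x_l^T\hat e=0$ for $l\in\widehat{\mathcal M}_2$, and $|x_l^T\hat e|\le n\lambda_1$ otherwise. Since $\hat e=e-Xh$,
$$
\bar B=\sum_{l\in\mathcal M_2\setminus\widehat{\mathcal M}_2}\frac{x_l^T\hat e}n\,\Sigma_e^{-1}C_l+\frac1n\sum_ie_i\Sigma_e^{-1}E_i-\sum_{l=1}^sh_lN_l, \tag{5}
$$
where now $N_l=n^{-1}\sum_iX_{il}\Sigma_e^{-1}E_i$.

Write $B=\varsigma B_\circ$ with $\langle B_\circ,\Sigma_eB_\circ\rangle=1$ and $0\le\varsigma\lesssim1$. Put $\zeta_i=\langle E_i,B_\circ\rangle$. Then $E_i-\zeta_i\Sigma_eB_\circ$ is Gaussian with covariance at most $\Sigma_e$, and is independent of $(\zeta_i,\epsilon_i)$. The middle term of (5) therefore equals
$$
\Big(n^{-1}\sum_ie_i\zeta_i\Big)B_\circ+N_0,
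$$
where, given $(\zeta,\epsilon)$, $N_0$ is centered Gaussian with covariance at most $K\|e\|_2^2n^{-2}I$. By (B4), $\mathbb Ee_i\zeta_i=\varsigma$. Bernstein's inequality gives $|n^{-1}\sum_ie_i\zeta_i-\varsigma|\lesssim\lambda$ and $\|e\|_2^2\lesssim n$.

Thus $\Xi=\bar B-B$ is a linear combination, of total absolute weight at most $D$, of the following matrices:

* $N_0,\dots,N_s$;
* $\lambda B_\circ$;
* the $\Sigma_e^{-1}C_l$ with $l\notin\widehat{\mathcal M}_2$.

Choose $U$ whose column space contains that of $B$. Apply Lemma 1 to all these noise matrices, with $F$ ranging over $B_\circ$ and all $C_l$ and $\Sigma_e^{-1}C_l$. Condition on $(\zeta,\epsilon)$ whenever $N_0$ occurs. The triangle inequality and (4) now give, whatever the data-dependent weights are,
$$
[\Xi^{(1)},\Xi^{(2)}]_m\lesssim\tau^2,\quad \|U^T\Xi\|_F\lesssim\tau,\quad [C_l,\Xi]_m\lesssim\tau\|C_l\|_{(m)},\quad |\langle C_l,\Xi\rangle|\lesssim\mu\|C_l\|_F .
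$$
They also give $\|\Xi\|_{(m)}\lesssim\tau_0=\nu^2/\lambda$ and $\|\Xi\|_F\lesssim\sqrt{(pq+L)/n}=\mu^2/\lambda$. This proves every claim except the first.

For the first, put $x=\|B(I-\widehat P)\|_F$ and take $P_0\in\Pi_m$ with $BP_0=B$. Comparing the criterion at $\widehat P$ and $P_0$ yields
$$
0\le-x^2+x\|U^T(\Xi^{(1)}+\Xi^{(2)})\|_F+2[\Xi^{(1)},\Xi^{(2)}]_m .
$$
Hence $x\lesssim\tau$. The claim follows from $B-\widetilde B_1=B(I-\widehat P)-\Xi^{(1)}\widehat P$, whose first term has rank at most $r$. ∎

**Lemma 4.** *Assume (B1)–(B4) and $rp\le c_0n$. With probability at least $1-D/s-De^{-p}$, the following holds simultaneously for all $S$ with $\widehat{\mathcal M}_2\subset S\subset\mathcal M$. If $(\beta+h,B+\Delta)$ solves (3) on fold 1, then*
$$
\|h+\mathcal C\Delta\|_2^2+\|\Delta\|_F^2\lesssim\omega^2:=(k+rp+|\mathcal M_1\setminus S|L)/n .
$$

*Proof.* Put $v=h+\mathcal C\Delta$ and $\mathcal E\Delta=(\langle E_i,\Delta\rangle)_i$. The error in the fitted values is $f=Xv+\mathcal E\Delta$. Define
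$$
\chi^2=\|Xv\|_2^2/n+\|\Delta\|_F^2,\qquad J=\lambda_1\|v_{\mathcal M^c}\|_1+\lambda_2\|\Delta\|_* .
$$
By (B1) and (B3), $\|v\|_2\le2K(\chi+J)$.

*Curvature.* We use Chevet's inequality with Gaussian concentration, and the matrix deviation inequality (Vershynin, 2018, Sections 8.7 and 9.1). Let $G$ be a standard Gaussian matrix with $n$ rows. Let $T_1,T_2$ be symmetric sets with radii $\varrho_1,\varrho_2$ and Gaussian widths $W_1,W_2$. With probability at least $1-De^{-x^2}$, for all $y\in T_1$ and $z\in T_2$,
$$
|y^TGz|\lesssim\varrho_1W_2+\varrho_2W_1+x\varrho_1\varrho_2,\qquad \big|\|Gz\|_2-\sqrt n\|z\|_2\big|\lesssim W_2+x\varrho_2 .
$$
Apply these to $y=Xv$ and $z=\Sigma_e^{1/2}\operatorname{vec}\Delta$, over all pairs with $\chi=1$ and
$$
\lambda\|v\|_1+\sqrt{p/n}\,\|\Delta\|_*\le c_1\chi. \tag{6}
$$
Here $\varrho_1\le\sqrt n$, $\varrho_2\lesssim1$, $W_1\lesssim c_1n$ and $W_2\lesssim c_1\sqrt n$. With $x=c_1\sqrt n$ we obtain $\|f\|_2^2/n\ge1/K-Dc_1$. Fix $c_1$ small. By homogeneity, (6) then implies $\|f\|_2^2/n\ge\chi^2/(2K)$.

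*Basic inequality.* Write $\epsilon=\epsilon^\parallel+\epsilon^\perp$, projecting onto the span of the columns indexed by $\mathcal M$. With the stated probability, (4) holds and
$$
\|\epsilon^\parallel\|_2^2\lesssim k+p,\qquad \|X^T\epsilon^\perp\|_\infty\le n\lambda_1/2,\qquad \Big\|\sum_i\epsilon_i^\perp E_i\Big\|_{op}\le n\lambda_2/2 .
$$
The last bound is obtained by conditioning on $\epsilon$. None of these events depends on $S$.

Decomposability of the nuclear norm (Negahban et al., 2012) gives
$$
\|B\|_*-\|B+\Delta\|_*\le2\sqrt{2r}\|\Delta\|_F-\|\Delta\|_* .
$$
Also $h=v$ on $\mathcal M^c$. With $T=\mathcal M_1\setminus S$, comparing objective values gives
$$
\frac{\|f\|_2^2}{2n}+\frac J2\le\frac{\|\epsilon^\parallel\|_2\|f\|_2}n+\lambda_1\|h_T\|_1+2\sqrt{2r}\,\lambda_2\|\Delta\|_F .
$$

For $l\in T$, split $C_l$ after its $m$ largest singular values. By (4),
$$
|\langle C_l,\Delta\rangle|\lesssim\tau(\|\Delta\|_F+\|\Delta\|_*/\sqrt m).
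$$
We have $\tau\le\sqrt{mp/n}$, and $\tau\le\omega$ if $T\ne\emptyset$. Therefore
$$
\lambda_1\|h_T\|_1\lesssim\omega\|v\|_2+\omega\|\Delta\|_F+k\lambda J .
$$
Since $\omega$ and $k\lambda$ are small, the terms in $J$ can be absorbed, leaving
$$
\|f\|_2^2/n+J\lesssim\omega^2+\omega\chi. \tag{7}
$$

If $\chi>\omega$, then (7) gives $J\lesssim\omega\chi$. The left side of (6) is at most $J+\lambda\sqrt k\|v\|_2$, so (6) holds when $c_0$ is small. Curvature and (7) then give $\chi\lesssim\omega$. In either case $\chi\lesssim\omega$ and $J\lesssim\omega^2$, so $\|v\|_2\lesssim\omega$. ∎

**Lemma 5.** *There are two priors on matrices $b$ with $\|b\|_F=1$, rank at most $r$, and support in the first $p_1=\lceil p/2\rceil$ rows, such that independent draws satisfy*
$$
\mathbb Ee^{z|\langle b,b'\rangle|}\le2\exp(18z^2/d_*)\qquad(0\le z\le z_*).
$$
*Prior I has $d_*=pq$ and $z_*=r\sqrt{pq}/12$. Prior II has $d_*=rp$ and $z_*=\infty$.*

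*Proof.* For Prior II, put normalized independent random signs on a $p_1\times r$ block and use Hoeffding's lemma.

For Prior I, let $r_0=\lceil r/2\rceil$ and $b=UV^T/\sqrt{r_0}$. Here $U$ and $V$ are independent uniform orthonormal $r_0$-frames in $\mathbb R^{p_1}$ and $\mathbb R^q$.

Let $G$ be a $d\times r_0$ standard Gaussian matrix with $d\ge r_0$. Its polar factor $O$ is a uniform frame, and $\mathbb E(G\mid O)=O\,\mathbb E\|G\|_*/r_0$. We have $\mathbb E\|G\|_F^2=dr_0$ and $\mathbb E\|G^TG\|_F^2=dr_0(d+r_0+1)$. Hölder's inequality gives $\mathbb E\|G\|_*\ge r_0\sqrt{d/3}$. By Jensen's inequality,
$$
\mathbb Ee^{\langle O,F\rangle}\le\exp\{3\|F\|_F^2/(2d)\}.
$$

Apply this to $U$ in $\langle b,b'\rangle=\langle U,U'V'^TV\rangle/r_0$. Linearize the resulting square with a standard Gaussian $r_0\times r_0$ matrix $G_0$, and apply the bound again to $V$:
$$
\mathbb Ee^{z\langle b,b'\rangle}\le\mathbb E\exp\frac{3z^2\|V'^TV\|_F^2}{2p_1r_0^2}\le\mathbb E\exp\frac{9z^2\|G_0\|_F^2}{2p_1qr_0^2}=\Big(1-\frac{9z^2}{p_1qr_0^2}\Big)^{-r_0^2/2}.
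$$
For $|z|\le z_*$, the fraction is at most $1/2$, and the result follows. ∎

## 8 Proof of theorems

**Proof of Theorem 1.** Condition on folds 1 and 2, which determine the pilots. On fold 3,
$$
V_i=\sum_lX_{il}\big(\beta_l+\langle C_l,B-\widetilde B\rangle\big)+\epsilon_i+\langle E_i,B-\widetilde B\rangle .
$$
The coefficients vanish outside $\mathcal M$. The noise terms are independent across subjects and sub-Gaussian with parameter at most $D(1+\|\widetilde B\|_F)$, whether or not (B4) holds. By a union bound and Lemma 2, with probability at least $1-D/s$ only members of $\mathcal M$ are selected, and every unselected $l$ satisfies
$$
|\beta_l|\lesssim\lambda(1+\|\widetilde B\|_F)+|\langle C_l,B-\widetilde B\rangle|. \tag{8}
$$
Together with (4), this gives $\widehat{\mathcal M}\subset\mathcal M$. For $l\notin\widehat{\mathcal M}$, (4) also gives $a_l\lesssim\mu$ and $\|C_l\|_{(m)}\lesssim a_l\wedge\tau$.

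For $\widetilde B_0$, we have $|\langle C_l,B\rangle|\le R\|C_l\|_{(m)}$, so (8) proves (i).

For $\widetilde B_1$ and $\widetilde B_2$, Lemma 3 bounds the right side of (8) by constant multiples of $\lambda+\nu^2+\tau(a_l\wedge\tau)$ and $\lambda+\mu^2$. Taking the minimum with (i) proves (ii).

If $rp>c_0n$, then $R\lesssim\tau_0$ and (iii) follows from (i). Otherwise, truncation to rank $r$ at most doubles the error, so Lemma 4 gives $\|B-\widetilde B_3\|_F\lesssim\tau_0+\sqrt k\,\lambda$. This difference has rank at most $2r$. Hence (8) gives
$$
|\beta_l|\lesssim\lambda+(a_l\wedge\tau)(\tau_0+\sqrt k\,\lambda).
$$
If $\sqrt k\lambda>\tau_0$, then $(a_l\wedge\tau)\sqrt k\lambda\le k\lambda^2\le\lambda$. So in all cases $|\beta_l|\lesssim\lambda+\tau_0(a_l\wedge\tau)$. Combining this with (i) proves (iii). ∎

**Proof of Theorem 2.** Let $\xi$ have independent random signs on the last $\lfloor p/2\rfloor$ rows and zeros elsewhere, scaled so that $\|\xi\|_F=1$. In this proof $x_l$ is the full column, so $\|x_l\|_2^2\le3K^2n$. Primes denote independent copies. For $0\le z\le3K^2na^2$,
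$$
\mathbb Ee^{z\langle\xi,\xi'\rangle}\le\exp\min\{z,\ 3z^2/(2pq)\}\le s^{Dc}. \tag{9}
$$

Suppose first that $t\le2c\lambda$. Take $B=0$ and independent standard normal errors. Under the law $P_0$ with all coefficients zero, some $l$ has $P_0(l\in\widetilde{\mathcal M})\le s^{-1/2}$. Let $P_1$ be the mixture with $\beta_l=t$ and $C_l=a\xi$. By (9),
$$
\int dP_1^2/dP_0=\mathbb E\exp\{\|x_l\|_2^2(t^2+a^2\langle\xi,\xi'\rangle)\}\le s^{Dc}.
$$
The Cauchy–Schwarz inequality finishes this case. From now on, $t>2c\lambda$.

*Step 1: choice of parameters.* Draw $b$ from a prior in Lemma 5, independently of $\xi$, and set
$$
B=-\vartheta b,\qquad C_l=\alpha b+\sqrt{a^2-\alpha^2}\,\xi,\qquad \beta_l=t,\qquad \alpha=t/\vartheta .
$$
Then $\beta_l+\langle C_l,B\rangle=0$. Put $\tau_1^2=r\sqrt{pq}/n$. Since $\tau^4\le\tau_1^4+2\nu^4$, we have $\tau\le2\max(\tau_1,\nu)$.

For (i), take $\vartheta=\sqrt c\,R$ and $\epsilon_i=\epsilon_i^0-\langle E_i,B\rangle$, with $\epsilon_i^0$ an independent standard normal. Use Prior I if $\tau_1\ge\nu$ and Prior II otherwise, and put $\eta=0$. Because $t\le2cR(a\wedge\tau)$,
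$$
\alpha\le4\sqrt c\,\{a\wedge\max(\tau_1,\nu)\}.
$$

For (ii), define
$$
t_{\rm I}=\min\{(a\wedge\tau_1)(R\wedge\tau_1),\ \mu^2\},\qquad t_{\rm II}=\min\{(a\wedge\nu)R,\ \nu^2\}.
$$
There are three cases.

* If $\tau_1\le\nu$, then $\psi_2(a)-\lambda\le5t_{\rm II}$.
* If $\tau_1>\nu$ and $R\le\tau_1$, then $\psi_2(a)-\lambda\le2t_{\rm I}$.
* If $R>\tau_1>\nu$, then $t_{\rm II}=(aR)\wedge\nu^2$ and $\psi_2(a)-\lambda\le4t_{\rm I}+t_{\rm II}$.

Hence $t\le10c\max(t_{\rm I},t_{\rm II})$. If $t_{\rm I}\ge t_{\rm II}$, use Prior I and $\vartheta=\sqrt c\,(R\wedge\tau_1)$, so that $\alpha\le10\sqrt c\,(a\wedge\tau_1)$. Otherwise use Prior II and $\vartheta=\sqrt c\,R$, so that $\alpha\le10\sqrt c\,(a\wedge\nu)$. Divide $Y$ by $\sqrt{1+\vartheta^2}$, and put $\eta=\vartheta/\sqrt{1+\vartheta^2}$.

In every case $\alpha\eta\le t$. For small $c$, we have $\alpha\le a$, $\eta\le1/4$, and
$$
n\max(\alpha,\eta)^2\le Dc\,z_*,\qquad n\alpha\max(\alpha,\eta)\le Dc\sqrt{(d_*+L)L}. \tag{10}
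$$

*Step 2: reference laws.* Given $(b,\xi)$, the rows $(\operatorname{vec}Z_i,Y_i)$ are independent Gaussian vectors. Identifying matrices with vectors, their means are $X_{il}(C_l,0)$ and their covariance is $I+H$, where
$$
H=-\eta\begin{pmatrix}0&b\\ b^T&0\end{pmatrix}.
$$
Let $P_0$ be the mixture with all means replaced by zero. It does not depend on $l$, so we can choose $l$ with $P_0(l\in\widetilde{\mathcal M})\le s^{-1/2}$. Let $P_1$ be the mixture with the means above.

Rotate the sample so that only the first row has a nonzero mean, equal to $\|x_l\|_2(C_l,0)$. This leaves $P_0$ unchanged. Under a third law $Q$, let the first row be $N(0,I)$ and independent of the other rows, which keep their mixture law. By data processing,
$$
\int dQ^2/dP_0\le(1-\eta^2)(1-4\eta^2)^{-1/2}\le2 .
$$
Therefore $Q(l\in\widetilde{\mathcal M})\le\sqrt2\,s^{-1/4}$.

*Step 3: the second moment.* Let $\phi,\phi'$ be the densities of $N(y,I+H)$ and $N(y',I+H')$ relative to $N(0,I)$. Write $\mathbb E_\circ$ for expectation under the standard Gaussian law. Completing the square gives, with $W=(I-H'H)^{-1}$,
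$$
\mathbb E_\circ\phi\phi'=(\det W)^{1/2}\exp\{y^TWy'+\tfrac12y^TWH'y+\tfrac12y'^THWy'\}.
$$
Here $W$ is block diagonal and the means have zero last coordinate, so the last two terms vanish. Put $\rho=\langle b,b'\rangle$. Since $b$ and $\xi$ occupy disjoint rows, the first row of the sample contributes
$$
\frac1{1-\eta^2\rho}\exp\Big[\|x_l\|_2^2\Big\{\frac{\alpha^2\rho}{1-\eta^2\rho}+(a^2-\alpha^2)\langle\xi,\xi'\rangle\Big\}\Big]. \tag{11}
$$

Let $\ell_b$ be the relative density of the other $3n-1$ rows given $b$, and let $\bar\ell$ be its prior mean. Set
$$
u=6K^2n\alpha^2,\qquad \theta=6K^2n\max(\alpha,\eta)^2\ge u .
$$
Then $\mathbb E_\circ\ell_b\ell_{b'}=(1-\eta^2\rho)^{-(3n-1)}\le e^{\theta|\rho|}$. Let $P_*$ be the probability law of $(b,b')$ with density $\mathbb E_\circ(\ell_b\ell_{b'}/\bar\ell)$ relative to the product prior. By (9) and (11),
$$
\int dP_1^2/dQ\le2s^{Dc}\,\mathbb E_*e^{u|\rho|}. \tag{12}
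$$

*Step 4: the overlap under $P_*$.* Let $\Omega$ be an event concerning $(b,b')$, and let $\delta>0$. Splitting according to whether $\bar\ell\le\delta$ gives
$$
P_*(\Omega)\le\delta+\delta^{-1}\mathbb E\big(1_\Omega e^{\theta|\rho|}\big).
$$
Optimizing over $\delta$, we obtain for $x\ge1$
$$
P_*(e^{\theta|\rho|}>x)\le2x^{-2}\big(\mathbb Ee^{5\theta|\rho|}\big)^{1/2}.
$$
By (10), $5\theta\le z_*$. Integrating in $x$ and using Lemma 5 gives $\mathbb E_*e^{\theta|\rho|}\le4\exp(225\theta^2/d_*)$. Jensen's inequality, with exponent $u/\theta\le1$, then gives
$$
\mathbb E_*e^{u|\rho|}\le4\exp(225u\theta/d_*).
$$
If $d_*\ge L$, this is at most $4s^{Dc}$ by (10). If $d_*<L$, the trivial bound $e^u$ is at most $s^{Dc}$, again by (10).

For small $c$, (12) is therefore at most $8s^{1/8}$. By the Cauchy–Schwarz inequality,
$$
P_1(l\in\widetilde{\mathcal M})\le\big(8s^{1/8}\cdot\sqrt2\,s^{-1/4}\big)^{1/2}\le4s^{-1/16}.
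$$
Some value of $(b,\xi)$ satisfies the same bound. ∎

**Proof of Corollary 1.** Each $\psi_j$ is nondecreasing, and $\psi_j(xa)\le x\psi_j(a)$ for $x\ge1$. Theorem 1, together with Theorem 2 at $a=c\mu$, shows that the required level has order $\psi_j(\mu)$. We have $\psi_1(\mu)=\lambda+R\bar\tau$. Since $\nu\le\bar\tau$, the quantity $\min(\tau\bar\tau+\nu^2,\mu^2)$ lies between $\bar\tau^2$ and $2\bar\tau^2$. This gives the order of $\psi_2(\mu)$. ∎

**Proof of Theorem 3.** By Theorem 1, $\widehat{\mathcal M}_2\subset\widehat{\mathcal M}\subset\mathcal M$. Lemma 4 is uniform in $S$, so it applies with $S=\widehat{\mathcal M}$. Finally, $\|h\|_2\le\|h+\mathcal C\Delta\|_2+\|\mathcal C\|_{op}\|\Delta\|_F$. ∎

## References

Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* 64.

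Belloni, A., Chernozhukov, V. and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. *Rev. Econ. Stud.* 81.

Butucea, C., Mammen, E., Ndaoud, M. and Tsybakov, A. B. (2021). Variable selection, monotone likelihood ratio and group sparsity. arXiv:2112.15042.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Cai, T. T., Liang, T. and Rakhlin, A. (2016). Geometric inference for general high-dimensional linear inverse problems. *Ann. Statist.* 44.

Cai, T. T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.* 46.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. B* 70.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

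Kong, D., An, B., Zhang, J. and Zhu, H. (2020). L2RM: low-rank linear regression models for high-dimensional matrix responses. *J. Amer. Statist. Assoc.* 115.

Li, T., Fan, E., Li, T. and Zhu, H. (2026). Causal inference in biomedical imaging via functional linear structural equation models. arXiv:2601.20610.

Li, T., Yu, Y., Marron, J. S. and Zhu, H. (2022). A partially functional linear modeling framework for integrating genetic, imaging, and clinical data. arXiv:2210.01084.

Negahban, S., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.* 27.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* 11.

Schnass, K. and Vandergheynst, P. (2008). Dictionary preconditioning for greedy algorithms. *IEEE Trans. Signal Process.* 56.

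Thépaut, S. and Verzelen, N. (2021). Optimal estimation of Schatten norms of a rectangular matrix. arXiv:2111.13551.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yu, D., Wang, L., Kong, D. and Zhu, H. (2022). Mapping the genetic-imaging-clinical pathway with applications to Alzheimer's disease. *J. Amer. Statist. Assoc.* 117. arXiv:2007.04558.

Zhao, S., Shang, Z., Weinberg, S. M., Claes, P., Shaffer, J. R. and Fu, G. (2026). A consistent feature screening approach for tensor responses with applications to genome-wide facial shape association. arXiv:2607.22437.
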